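# RE-WEIGHTING BY ARBITRARY FUNCTIONS OF THE DESIGN IN MARKOV TIME SERIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

With independent data, weights computed from the covariates may be treated as constants. In a time series this argument fails, because later covariates depend on earlier errors. We show that its conclusion survives for first-order Markov chains with a locally regular transition density and martingale difference errors. The weights may be any measurable functions of all the covariates that ignore their time order. Suppose that the transition density varies by a bounded factor on each cell of a partition and that the errors satisfy a fourth moment condition. Then the mean square of the self-normalized weighted sum is at most a constant times the expected number of cells visited. No stationarity, recurrence or mixing is needed, and a random walk attains this order. For Harris recurrent chains with a positive continuous transition density we also prove a central limit theorem. It requires moment conditions and small weights of bounded support whose local averages converge (to zero under null recurrence). For such chains these results justify a step in the theory of the re-weighted Nadaraya-Watson estimator that Wang and Xiong (2017) questioned. Under mixing and two-point density conditions alone, the step is false for general weights.

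**Keywords** re-weighted Nadaraya-Watson estimation; conditional density; nonparametric autoregression; data-dependent weights; decoupling

**2020 Mathematics Subject Classification** 62M05; 62G07; 60E15; 60F05

## 1 Introduction

The re-weighted Nadaraya-Watson (RNW) estimator of Hall, Wolff and Yao (1999) multiplies the kernel weights by positive factors chosen to reproduce the bias of the local linear estimator. Cai (2001) studied it for the conditional mean of a time series, and De Gooijer and Zerom (2003) for the conditional density. Wang and Xiong (2017) observed that both papers use the step

$$\sum_{i=1}^n X_{ni}Y_{ni}=o_p(1)\sum_{i=1}^n Y_{ni}\qquad\text{when }\max_i|X_{ni}|=o_p(1), \tag{1.1}$$

which is unjustified when the $Y_{ni}$ change sign. Following Liang (2012), they bypassed it by expanding the explicit formula for the RNW factors. This leaves open whether the step itself is valid.

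In applications, $Y_{ni}$ is a kernel weight times a centered error $\varepsilon_i$, and $X_{ni}$ is computed from the covariates. Thus (1.1) is an instance of a basic question: do all weights $w_i$ computed from the covariates satisfy

$$\sum_{i=1}^n w_i\varepsilon_i=O_p\Big\{\Big(\sum_{i=1}^n w_i^2\Big)^{1/2}\Big\}\ ? \tag{1.2}$$

For independent data, (1.2) follows by conditioning on the design, and the general theory of linear smoothers rests on this (Stone (1977)). In an autoregression each response is the next covariate, so conditioning on the sequence of covariates fixes the errors. Feedback from errors to covariates can do real harm, as Mikusheva and Sølvsten (2025) show for least squares with many regressors.

Time series results have therefore relied on the form of the weights. Kernel weights were treated by Robinson (1983) under mixing, by Yakowitz (1989) for Markov sequences, and by Karlsen and Tjøstheim (2001) under null recurrence. Neumann and Kreiss (1998) coupled local polynomial estimators with their regression counterparts. Estimated weights are usually handled by stochastic equicontinuity, which restricts their complexity (Andrews (1994)). The Le Cam equivalence of Grama and Neumann (2006) compares experiments and does not control a given weighting rule. We know of no earlier result that gives (1.2) in an autoregression for arbitrary functions of the unordered covariates.

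This paper makes three contributions. First, it proves a finite-sample form of (1.2) for all such weights, for every Markov chain whose transition density has bounded oscillation on cells. The only price is the number of cells visited, and this factor cannot be reduced in general. Second, it gives a central limit theorem for recurrent chains that needs no formula, smoothness or entropy bound for the weights. Third, it shows that mixing is not what makes (1.1) true: the step fails for a 2-dependent, pairwise independent sequence. As an application we obtain the asymptotic normality of the RNW estimator of a transition density without a mixing rate.

The closest work in spirit concerns samples whose order has been erased. De Bernardini, Gallesco and Popov (2018) compare the unordered states of a chain with an independent sample, when the transition density is Hölder continuous and uniformly near the invariant density. Greenshtein and Ritov (2009) and Han and Niles-Weed (2024) study shuffled independent observations. We use a theorem of the latter for our exponential bound.

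Section 2 describes the model and the estimator. Section 3 states the assumptions and results, Section 4 proves them, and Section 5 collects quoted lemmas.

## 2 Model and RNW Estimator

### 2.1 Model

Let $X_0,X_1,\dots$ be a time-homogeneous Markov chain on a standard Borel space, with any initial law. Its transition density $f(y|x)$ is taken with respect to a $\sigma$-finite measure $dy$. The covariates are $X_1,\dots,X_n$, the responses are $Y_i=X_{i+1}$, and the errors are

$$\varepsilon_i=\psi(X_i,Y_i),\qquad \int\psi(x,y)f(y|x)\,dy=0\quad\text{for all }x. \tag{2.1}$$

Write $\sigma^2(x)=\int\psi^2(x,y)f(y|x)\,dy$.

The *design* is the unordered sample $\mathcal X_n=\sum_{i=1}^n\delta_{X_i}$. *Design weights* are numbers

$$w_i=w_n(X_i,\mathcal X_n),\qquad 1\le i\le n, \tag{2.2}$$

where $w_n$ is any measurable function. Kernel, local polynomial, nearest neighbor, matching, series and spline weights have this form if their tuning parameters depend only on the design. Put $\|w\|^2=\sum_iw_i^2$, and let $0/0=0$.

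### 2.2 RNW estimator

Let the chain be real valued and fix $(x,y)$. Let $K$ and $\Lambda$ be bounded symmetric probability densities on $[-1,1]$, and let $h=h_n$ and $b=b_n$ be bandwidths. Put $u_i=(X_i-x)/h$, $v_i=u_iK(u_i)$ and $\Lambda_b(\cdot)=\Lambda(\cdot/b)/b$. The RNW estimator is

$$\widehat f_{RNW}(y|x)=\frac{\sum_i k_i\Lambda_b(Y_i-y)}{\sum_i k_i},\qquad k_i=\frac{K(u_i)}{1+\eta v_i}, \tag{2.3}$$

where $\eta$ solves

$$\sum_{i=1}^n\frac{v_i}{1+\eta v_i}=0,\qquad \min_i(1+\eta v_i)>0. \tag{2.4}$$

If there is no unique solution, set $\eta=0$. The $k_i$ are design weights.

## 3 Assumptions and the Main Results

The letter $c$ denotes positive constants that may vary between occurrences. The first two conditions are used for the finite-sample bounds.

**(A1)** $\mathcal C$ is a countable family of disjoint sets of finite positive measure, called cells. There is $\Gamma\ge1$ such that, for $x,x'$ in the same cell and all $u$,
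$$f(x|u)\le\Gamma f(x'|u),\qquad f(u|x)\le\Gamma f(u|x').$$

**(A2)** There is $\sigma_0<\infty$ such that each cell $C$ has a measurable function $\Psi_C$ with $|\psi(x,y)|\le\Psi_C(y)$ and $\int\Psi_C^4(y)f(y|x)\,dy\le\sigma_0^4$ for all $x\in C$.

The next two conditions replace them in the limit theorems. For a cube $C$ of the unit grid in $\mathbb R^d$, put
$$\Gamma_C(u,v)=\sup_{z,z'\in C}\frac{f(z|u)}{f(z'|u)}\ \cdot\sup_{z,z'\in C}\frac{f(v|z)}{f(v|z')}.$$

**(A3)** The state space is $\mathbb R^d$ with Lebesgue measure, and $f$ is positive and jointly continuous. The chain is Harris recurrent with invariant measure $\pi$, possibly infinite. For each unit cube $C$,
$$E_\pi[\Gamma_C^4(X_0,X_2);X_1\in C]<\infty,$$
where $E_\pi$ integrates $X_0$ against $\pi$.

**(A4)** $\psi$ is continuous. For each unit cube $C$, with $\Psi_C(y)=\sup_{x\in C}|\psi(x,y)|$,
$$E_\pi[\Gamma_C^4(X_0,X_2)\Psi_C^2(X_2);X_1\in C]<\infty.$$

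**Remark 3.1** Consider $X_{i+1}=m(X_i)+e_{i+1}$ in $\mathbb R^d$ with i.i.d. centered innovations, and let $\varepsilon_i$ be a coordinate of $e_{i+1}$. Suppose that the innovations have a Lipschitz log-density and a fourth moment, as Laplace and logistic innovations do. Then (A1) and (A2) hold for *every measurable* $m$, with constants that do not depend on $m$. The cells are the non-null sets $Q\cap m^{-1}(Q')$, where $Q$ and $Q'$ are unit cubes.

**Remark 3.2** With standard normal innovations, (A3) and (A4) hold for every continuous $m$ that makes the chain Harris recurrent. Indeed, $\Gamma_C(X_0,X_2)\le\exp\{c(1+|e_1|+|e_2|)\}$ on $\{X_1\in C\}$. Exponential tilting only shifts a normal density, so both expectations are at most a multiple of the $\pi$-measure of a larger cube. That measure is finite because $f$ is positive and continuous.

The main results are the following.

**Theorem 3.1** *Assume* (A1). *Let $w$ be any design weights that vanish outside the cells of $\mathcal C$, and let $D_n$ be the number of these cells visited by $X_1,\dots,X_n$. There is a constant $c$, depending only on $\Gamma$, such that the following hold for all $n$.*

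(i) *Under* (A2),
$$E\,\frac{(\sum_iw_i\varepsilon_i)^2}{\sum_iw_i^2}\le c\,\sigma_0^2\,ED_n. \tag{3.1}$$

(ii) *If $|\psi|\le1$ and $\mathcal C$ has $D<\infty$ cells, then*
$$E\exp\Big\{\frac{(\sum_iw_i\varepsilon_i)^2}{cD\sum_iw_i^2}\Big\}\le2. \tag{3.2}$$

**Theorem 3.2** *Assume* (A3) *and* (A4). *Let $w$ be design weights that vanish outside a fixed finite union $B$ of unit cubes.*

(i) *Relation* (1.2) *holds.*

(ii) *Let $N_n=\#\{1\le i\le n:X_i\in B\}$. Suppose that $\|w\|\le1$ and that, in probability,*
$$\max_i|w_i|\to0,\qquad \sum_iw_i^2\sigma^2(X_i)\to s^2,\qquad N_n^{-1/2}\sum_iw_i1\{X_i\in Q\}\to\ell(Q) \tag{3.3}$$
*for every dyadic cube $Q$, where $s^2$ and $\ell(Q)$ are constants. If the chain is null recurrent, suppose also that every $\ell(Q)$ is zero. Then*
$$\sum_iw_i\varepsilon_i\xrightarrow{D}N(0,s^2).$$

**Remark 3.3** In both theorems the weights may depend on all the covariates, including those outside their support. The last condition in (3.3) holds with $\ell=0$ whenever the weights live in balls that shrink to a point. It cannot be omitted. If the $X_i$ are independent standard normal, $\varepsilon_i=X_{i+1}$ and $w_i=n^{-1/2}1_B(X_i)\,\mathrm{sign}(\sum_jX_j)$, then the limit law has positive mean.

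**Remark 3.4** Let $Y_{ni}=a_{ni}\varepsilon_i$, where $a_{ni}$ and $X_{ni}$ are design weights and the $a_{ni}$ are supported in finitely many fixed cells or cubes. Under the assumptions of either theorem,
$$\sum_iX_{ni}Y_{ni}=O_p\Big\{\max_i|X_{ni}|\Big(\sum_ia_{ni}^2\Big)^{1/2}\Big\}.$$
This gives (1.1) whenever $\sum_iY_{ni}/(\sum_ia_{ni}^2)^{1/2}$ has a limit law with no atom at zero.

**Theorem 3.3** (i) *Let $X_i$ be a random walk with standard Laplace steps and $X_0=0$. Take $\varepsilon_i=X_{i+1}-X_i$, with the unit intervals as cells. Then $ED_n\le c\sqrt n$, and for all large $n$ there are design weights for which the left side of* (3.1) *is at least $\sqrt n/c$.*

(ii) *There is a stationary, 2-dependent, pairwise independent sequence $(X_i,Y_i)$ with the following properties. Each $X_i$ is uniform on $[0,1)$, and each $Y_i$ is standard normal and independent of $X_i$. For $\varepsilon_i=\mathrm{sign}\,Y_i$ and some design weights with $|w_i|\le1$,*
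$$n^{-1}\sum_iw_i\varepsilon_i\to1/8\quad\text{almost surely.}$$
*Hence* (1.1) *fails for $X_{ni}=w_i/\log n$ and $Y_{ni}=\varepsilon_i$.*

**Theorem 3.4** *Assume* (A3) *with $d=1$. Let the chain be stationary, let $f$ be bounded and twice continuously differentiable near $(x,y)$, and put $g(x)=Ef(x|X_0)$. If $h\to0$, $b\to0$ and $nhb\to\infty$, then*
$$\widehat f_{RNW}(y|x)-f(y|x)=\frac{h^2}2\Delta_{21}\partial_x^2f(y|x)+\frac{b^2}2\nabla_{21}\partial_y^2f(y|x)+o_p(h^2+b^2)+\frac{\xi_n}{\sqrt{nhb}}, \tag{3.4}$$
*where $\xi_n\xrightarrow{D}N\big(0,\Delta_{02}\nabla_{02}f(y|x)/g(x)\big)$, $\Delta_{jk}=\int u^jK^k(u)\,du$ and $\nabla_{jk}=\int u^j\Lambda^k(u)\,du$.*

**Remark 3.5** Wang and Xiong (2017) obtain (3.4) when $\alpha(k)=O(k^{-\lambda})$ with $\lambda>3$, under a further condition that links the mixing rate to the bandwidths. They assume a joint density for $(X_1,X_2,Y_1)$, which excludes $Y_i=X_{i+1}$. On the other hand they allow non-Markov data, so neither theorem contains the other. The sequence in Theorem 3.3(ii) satisfies their dependence and density conditions.

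**Remark 3.6** The existence of a transition density is essential. If $X_i=(T_{i-1},T_i)$ is the lag vector of a Gaussian second-order autoregression, the design determines the time order. Then $w_i=\varepsilon_i1\{i<n\}$ are design weights, and (1.2) fails.

## 4 Proofs

We begin with an inequality for independent observations with different laws. Write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$ or $L^2(\nu\otimes\nu)$.

**Lemma 4.1** *Let $Z_1,\dots,Z_N$ be independent. Suppose that $Z_i$ has a density $\rho_i$ with respect to a probability measure $\nu$, with $\Gamma_i^{-1}\le\rho_i\le\Gamma_i$. Let $\psi_i$ be measurable functions bounded in absolute value by constants $\Psi_i$, and put $\kappa_i=\rho_i\psi_i$. Let $w_i=w(Z_i,\mathcal Z)$, where $\mathcal Z=\sum_i\delta_{Z_i}$, and suppose that $\sum_iw_i^2\le1$ for every sample. Then, with an absolute constant $c$,*
$$E\sum_iw_i^2\psi_i^2(Z_i)\le\frac{\sum_i\Gamma_i^2\Psi_i^2}{\sum_i\Gamma_i^{-2}}, \tag{4.1}$$
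$$E\Big(\sum_iw_i\psi_i(Z_i)\Big)^2\le c\,\frac{\|\sum_i\kappa_i\|_\nu^2+\sum_i\Gamma_i^4\Psi_i^2}{\sum_i\Gamma_i^{-2}}. \tag{4.2}$$

**Remark 4.1** The proof extracts a common component from the laws of the $Z_i$. This is the splitting device of Nummelin (1978), used for shuffled data by Balle et al. (2019). Identity (4.3) is in the spirit of the insertion formula of Nguyen and Zessin (1979).

**Proof** Exchanging $Z_i$ and $Z_j$ preserves $\mathcal Z$ and changes the joint density by a factor of at most $\Gamma_i^2\Gamma_j^2$. Hence $\Gamma_j^{-2}Ew_i^2\le\Gamma_i^2Ew_j^2$. Summing over $j$ gives $Ew_i^2\le\Gamma_i^2/\sum_j\Gamma_j^{-2}$, which proves (4.1).

It remains to bound $O=E\sum_{i\ne j}w_iw_j\psi_i(Z_i)\psi_j(Z_j)$. For a configuration $\mathcal M$ of $N-2$ points, put
$$W(z,z',\mathcal M)=w(z,\mathcal M+\delta_z+\delta_{z'})\,w(z',\mathcal M+\delta_z+\delta_{z'}).$$
Let $\mathcal Z_{-ij}$ be the sample without $Z_i$ and $Z_j$. Then
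$$O=\sum_{i\ne j}\iint\kappa_i(z)\kappa_j(z')\,EW(z,z',\mathcal Z_{-ij})\,\nu(dz)\nu(dz').$$

Take independent Bernoulli variables $I_i$ with means $\Gamma_i^{-1}$. Draw $Z_i$ from $\nu$ if $I_i=1$, and from the density proportional to $\rho_i-\Gamma_i^{-1}$ otherwise. Let $S=\sum_iI_i$. When $S\ge2$, let $\mathcal Z^\circ$ consist of the $Z_i$ with $I_i=0$, together with $S-2$ fresh independent draws from $\nu$. Given $I_i=I_j=1$, the configuration $\mathcal Z^\circ$ has the law of $\mathcal Z_{-ij}$. Thus, for every bounded measurable $F$,
$$EF(\mathcal Z_{-ij})=\Gamma_i\Gamma_j\,E[I_iI_jF(\mathcal Z^\circ)]. \tag{4.3}$$

The same configuration $\mathcal Z^\circ$ now serves all pairs $(i,j)$. With $R_2=\sum_{i\ne j}\Gamma_i\Gamma_jI_iI_j\,\kappa_i\otimes\kappa_j$, we get
$$O=E\langle R_2,W(\cdot,\cdot,\mathcal Z^\circ)\rangle_\nu.$$
Applying (4.3) to $W^2$ and using $\Gamma_i\rho_i\ge1$ gives
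$$1\ge E\sum_{i\ne j}w_i^2w_j^2\ge E\big[S(S-1)\|W(\cdot,\cdot,\mathcal Z^\circ)\|_\nu^2\big].$$
By the Cauchy-Schwarz inequality,
$$O^2\le E\Big[\frac{\|R_2\|_\nu^2}{S(S-1)};S\ge2\Big]. \tag{4.4}$$

Put $H=\sum_i\Gamma_i^4\Psi_i^2$ and $R=\sum_i\Gamma_iI_i\kappa_i$. Then $\|R_2\|_\nu\le\|R\|_\nu^2+H$. The vector $R-\sum_i\kappa_i$ is a sum of independent centered terms with norms at most $\Gamma_i^2\Psi_i$. By Lemma 5.1,
$$(E\|R_2\|_\nu^4)^{1/4}\le c\Big(\Big\|\sum_i\kappa_i\Big\|_\nu^2+H\Big).$$
With $\mu=\sum_i\Gamma_i^{-1}$, we have $E(1-t)^S\le e^{-\mu t}$ for $0\le t\le1$. Therefore
$$E\big[\{S(S-1)\}^{-2};S\ge2\big]\le cE\prod_{r=1}^4(S+r)^{-1}=\frac c6\int_0^1t^3E(1-t)^S\,dt\le\frac c{\mu^4}.$$
A second use of the Cauchy-Schwarz inequality in (4.4) gives $|O|\le c(\|\sum_i\kappa_i\|_\nu^2+H)/\mu$. Since $\mu\ge\sum_i\Gamma_i^{-2}$, this and (4.1) prove (4.2). ∎

We now apply the lemma to the chain, in slightly more generality than (2.1). Let $U_0,U_1,\dots$ be independent uniform variables on $(0,1)$, independent of the chain, and put $V_i=(X_{i-1},X_{i+1},U_{i-1},U_i)$. Fix a cell or unit cube $C$, and let $\nu$ be the normalized reference measure on $C$. Consider terms $\chi_i=\chi(X_i,V_i)$ with an envelope $\Psi_i=\Psi(V_i)\ge\sup_{z\in C}|\chi(z,V_i)|$. Call $\chi$ *centered* if $E(\chi_i\mid X_{i-1}=u,X_i=z)=0$ for all $u$ and all $z\in C$.

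Let $J$ be either the odd or the even integers in $[1,n]$. Put $J_C=\{i\in J:X_i\in C\}$ and $N=|J_C|$. Let $\mathcal G$ be generated by $J_C$, all the $U_i$, and all $X_i$ with $i\notin J_C$. By the Markov property, given $\mathcal G$, the $X_i$ with $i\in J_C$ are independent with $\nu$-densities
$$\rho_i(z)=\frac{f(z|X_{i-1})f(X_{i+1}|z)}{\int f(z'|X_{i-1})f(X_{i+1}|z')\,\nu(dz')}. \tag{4.5}$$
These lie between $\Gamma_i^{-1}$ and $\Gamma_i$, where $\Gamma_i=\Gamma^2$ under (A1) and $\Gamma_i=\Gamma_C(X_{i-1},X_{i+1})$ under (A3). Define
$$T=\frac{(\sum_{J_C}w_i\chi_i)^2}{\sum_{J_C}w_i^2},\qquad \zeta_i=1\{X_i\in C\}\,\rho_i(\cdot)\chi(\cdot,V_i),\qquad M=\sum_{i\in J}\zeta_i.$$
Given $\mathcal G$, the normalized design weights have the form required in Lemma 4.1. Hence
$$E(T\mid\mathcal G)\le c\,\frac{\|M\|_\nu^2+\sum_{J_C}\Gamma_i^4\Psi_i^2}{\sum_{J_C}\Gamma_i^{-2}}. \tag{4.6}$$
The weights do not appear on the right side.

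Let $\mathcal F_i$ be generated by $X_0,\dots,X_{i-1}$, by $U_0,\dots,U_{i-2}$, and by $1\{X_i\in C\}$. On $\{X_i\in C\}$, the conditional density of $X_{i+1}$ given $\mathcal F_i$ is proportional to the denominator in (4.5). That denominator therefore cancels, and
$$E(\zeta_i(z)\mid\mathcal F_i)=\frac{1\{X_i\in C\}\,f(z|X_{i-1})}{\int f(z'|X_{i-1})\,\nu(dz')}\ E(\chi_i\mid X_{i-1},X_i=z). \tag{4.7}$$
Also $\zeta_i$ is $\mathcal F_{i+2}$-measurable. Thus for centered $\chi$ the $\zeta_i$, $i\in J$, are martingale differences in $L^2(\nu)$.

The next lemma controls the random number of terms.

**Lemma 4.2** *Assume* (A1). *Let $\tau=\min J_C$. For $t\in J$ with $P(\tau=t)>0$, let $q_j=P(2^j\le N<2^{j+1}\mid\tau=t)$. Then $\sum_{j\ge0}q_j^{1/2}\le c$, where $c$ depends only on $\Gamma$.*

**Proof** Start the chain from $x\in C$. Let $p_k(x)$ be the probability of at least $k$ visits to $C$ at positive even times up to $n-t$, and put $p_k=\sup_{x\in C}p_k(x)$. The strong Markov property gives $p_{k+l}\le p_kp_l$. The second inequality in (A1) gives $1-p_k(x)\le\Gamma(1-p_k)$.

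Let $k_*$ be the least $k\ge1$ with $p_k\le1/2$. Then $p_k\le2^{-\lfloor k/k_*\rfloor}$. For $1\le k<k_*$, put $l=\lfloor(k_*-1)/k\rfloor$, so that $l\ge k_*/(2k)$. Then $p_k^l\ge p_{kl}>1/2$, and hence $1-p_k\le1/l\le2k/k_*$. Consequently, for all $k\ge1$,
$$P(N\le k\mid\tau=t)\le\frac{2\Gamma k}{k_*},\qquad P(N>k\mid\tau=t)\le2^{-\lfloor k/k_*\rfloor}.$$
It follows that $q_j\le c\,2^{-|j-\log_2k_*|}$, which proves the lemma. ∎

**Proof of Theorem 3.1** Take $\chi_i=\varepsilon_i$. By the Cauchy-Schwarz inequality,
$$\frac{(\sum_iw_i\varepsilon_i)^2}{\|w\|^2}\le\sum_{C\in\mathcal C}\sum_JT_{C,J}, \tag{4.8}$$
where $T_{C,J}$ is the variable $T$ for the cell $C$ and the parity class $J$. Fix $C$ and $J$. Let $M_k$ and $H_k$ be the sums of $\zeta_i$ and of $\Psi_i^2$ over the first $k\wedge N$ elements of $J_C$. These elements are stopping times for $(\mathcal F_i)_{i\in J}$. By (4.7), $(M_k)$ is a martingale conditionally on $\tau$.

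**Step 1** We prove (3.1), with $\Psi_i=\Psi_C(X_{i+1})$. Condition (A2), the bound $\|\zeta_i\|_\nu\le\Gamma^2\Psi_i$ and Lemma 5.1 give
$$E\Big[\max_{k\le l}(\|M_k\|_\nu^2+H_k)^2\Bigm|\tau\Big]\le c\,\sigma_0^4l^2.$$
By (4.6), the Cauchy-Schwarz inequality and Lemma 4.2,
$$E(T\mid\tau)\le c\sum_{j\ge0}2^{-j}E\big[\|M_N\|_\nu^2+H_N;\,2^j\le N<2^{j+1}\bigm|\tau\big]\le c\,\sigma_0^2\sum_jq_j^{1/2}\le c\,\sigma_0^2.$$
Since $T=0$ when $N=0$, we have $ET\le c\sigma_0^2P(N\ge1)$. Summation in (4.8) gives (3.1).

**Step 2** We prove (3.2). Normalize the weights on $J_C$ to have norm one, unless they all vanish. Sums in this step run over $J_C$. Given the chain, draw independent signs $s_i$ with means $\varepsilon_i/2$. By Hoeffding's inequality,
$$P\Big(\Big|\sum w_i(s_i-\varepsilon_i/2)\Big|>t\Big)\le2e^{-t^2/2}. \tag{4.9}$$

Given $\mathcal G$, the pairs $(X_i,s_i)$ are independent with densities $\rho_i(z)\{1+s\psi(z,X_{i+1})/2\}/2$. The ratio of any two of these densities is at most $3\Gamma^4$. Let $P^*$ be the law of $N$ independent pairs from their average. Since $\sum w_is_i$ is a symmetric function of the pairs, Lemma 5.2 gives
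$$P\Big(\Big|\sum w_is_i\Big|>2t\Bigm|\mathcal G\Big)\le c\,P^*\Big(\Big|\sum w_is_i\Big|>2t\Big)^{1/2}. \tag{4.10}$$

Under $P^*$, given the $X_i$, the signs are independent with means $\bar\psi(X_i)/2$, where $\bar\psi=M/\sum\rho_i$ and $|\bar\psi|\le1$. Moreover,
$$E^*\sum\bar\psi^2(X_i)=\int\frac{M^2}{\sum\rho_i}\,d\nu\le G:=\frac{\Gamma^2\|M\|_\nu^2}N.$$
Hence $E^*\exp\{\sum\bar\psi^2(X_i)\}\le e^{2G}$. On $\{G\le t^2\}$, it follows that
$$P^*\Big(\Big|\sum w_is_i\Big|>2t\Big)\le2e^{-t^2/2}+P^*\Big(\sum\bar\psi^2(X_i)>4t^2\Big)\le3e^{-t^2/2}.$$
With (4.9) and (4.10), this yields $P(T>36t^2)\le ce^{-t^2/4}+P(G>t^2)$.

Since $\|\zeta_i\|_\nu\le\Gamma^2$, Lemmas 5.1 and 4.2 give
$$P(G>t^2\mid\tau)\le\sum_j\min\{q_j,2e^{-t^2/c}\}\le\sqrt2\,e^{-t^2/(2c)}\sum_jq_j^{1/2}.$$
Thus $T$ has an exponential tail, and $Ee^{T/c}\le2$ for a suitable $c$. Jensen's inequality for the $2D$ terms in (4.8) proves (3.2). ∎

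Under (A3) the chain is aperiodic, so $(X_i,V_i,i\bmod2)$ is again Harris recurrent. Let $a_n$ be its norming sequence from Lemma 5.3, with $a_n=n$ in the stationary case.

**Lemma 4.3** *Assume* (A3). *Let the design weights vanish outside a unit cube $C$ and satisfy $\|w\|\le1$. Suppose that $\theta=E_\pi[\Gamma_1^4\Psi_1^2;X_1\in C]<\infty$. There is a function $\omega$, independent of $\chi$ and $w$, with $\omega(t)\to0$ as $t\to\infty$, such that:*

(1) $\limsup_nP(\sum_iw_i^2\chi_i^2>t\theta)\le\omega(t)$;

(2) *if $\chi$ is centered, then* $\limsup_nP\{(\sum_iw_i\chi_i)^2>t\theta\}\le\omega(t)$;

(3) *if $E_\pi(\chi_1\mid X_1)=0$ on $\{X_1\in C\}$, then $\sum_iw_i\chi_i=o_p(a_n^{1/2})$.*

*For a stationary chain, $\chi$ and $\theta$ may depend on $n$ in* (1) *and* (2).

**Proof** It is enough to treat one parity class $J$, and we may assume $\theta>0$. Put
$$A=\sum_{i\in J}E\big[\Gamma_i^4\Psi_i^21\{X_i\in C\}\mid X_{i-1}\big],\qquad \Omega=\Big\{\sum_{J_C}\Gamma_i^{-2}\ge\frac{a_n}L,\ A\le L\theta a_n\Big\}.$$
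Then $\Omega\in\mathcal G$. By Lemma 5.3, $A/N\to\theta/\pi(C)$ almost surely, and $\liminf_nP(\Omega)\to1$ as $L\to\infty$, uniformly in $\chi$. In the stationary case $EA\le n\theta$, so the last assertion also holds when $\chi$ varies with $n$.

For centered $\chi$, stop the sums just before the predictable partial sums of $A$ exceed $L\theta a_n$. This changes nothing on $\Omega$, so
$$E\Big[\|M\|_\nu^2+\sum_{J_C}\Gamma_i^4\Psi_i^2;\Omega\Big]\le2L\theta a_n.$$
By (4.6), $E[T;\Omega]\le cL^2\theta$, and (2) follows on taking $L=t^{1/4}$. The same argument with (4.1) in place of (4.6) proves (1) and needs no centering.

Under the hypothesis of (3), integrating (4.7) gives $E_\pi\zeta_1=0$. The ratio ergodic theorem extends to integrable $L^2(\nu)$-valued functions by approximation with simple functions. Hence $\|M\|_\nu=o_p(a_n)$, and the right side of (4.6) is $o_p(a_n)$. ∎

**Proof of Theorem 3.2** Part (i) follows from Lemma 4.3(2), applied to $w/\|w\|$ on each cube of $B$. We prove (ii).

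**Step 1** We approximate the errors. For $r=2^{-k}$, let $Q(z)$ be the dyadic cube of side $r$ that contains $z$. Let $f_r(y|x)$ be the minimum of $f$ on the closure of $Q(x)\times Q(y)$. Let $\psi_r(x,y)$ be a value of $\psi$ of least modulus on the same set if $Q(y)\subset[-1/r,1/r]^d$, and zero otherwise. Put
$$\beta_r(x)=\frac{\int\psi_rf_r\,dy}{\int f_r\,dy},\qquad \sigma_r^2(x)=\frac{\int(\psi_r-\beta_r(x))^2f_r\,dy}{\int f_r\,dy}.$$
These depend on $x$ only through $Q(x)$.

For each unit cube $C$, conditions (A3) and (A4) imply
$$\int\sup_{x\in C}f(y|x)\{1+\Psi_C^2(y)\}\,dy\le\frac{E_\pi[\Gamma_C(X_0,X_2)\{1+\Psi_C^2(X_2)\};X_1\in C]}{\pi(C)}<\infty.$$
By dominated convergence, $\beta_r\to0$ and $\sigma_r^2\to\sigma^2$ uniformly on $B$ as $r\to0$. Also $\sigma^2$ is bounded on $B$.

Call transition $i$ *regular* if $U_if(X_{i+1}|X_i)\le f_r(X_{i+1}|X_i)$. Call an index $i\in[1,n]$ *free* if transitions $i-1$ and $i$ are both regular. Define
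$$\varepsilon_i^r=\{\psi_r(X_i,X_{i+1})-\beta_r(X_i)\}\,1\{i\text{ is free}\}.$$
This is a centered function of $(X_i,V_i)$, and for fixed $r$ it is bounded on $\{X_i\in B\}$.

On each unit cube, the envelopes of $\varepsilon_i-\varepsilon_i^r$ and of $1\{i\text{ is not free}\}$ tend to zero pointwise as $r\to0$. This uses the continuity of $f$ and $\psi$, the positivity of $f$, and $U_{i-1},U_i<1$. For small $r$ both envelopes are at most $2\Psi_C(X_{i+1})+1$. Dominated convergence and Lemma 4.3(1), (2) give, for all $t>0$,
$$\lim_{r\to0}\limsup_nP\Big(\Big|\sum_iw_i(\varepsilon_i-\varepsilon_i^r)\Big|+\sum_{i\text{ not free}}w_i^2>t\Big)=0. \tag{4.11}$$

**Step 2** Fix $r$. For each cube $Q\subset B$ of side $r$, let $F_Q$ be the set of free indices with $X_i\in Q$. Put
$$\alpha_{nQ}=|F_Q|^{-1/2}\sum_{F_Q}w_i,\qquad G_{nQ}=|F_Q|^{-1/2}\sum_{F_Q}\varepsilon_i^r.$$
By Lemma 5.3, $|F_Q|/N_n$ has a positive constant limit, and the sample variance of the $\varepsilon_i^r$ on $F_Q$ tends to $\sigma_r^2(Q)$.

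We show that $\alpha_{nQ}$ converges in probability to a constant $\alpha_Q$, which is zero in the null recurrent case. For bounded measurable $\varphi$ supported in $B$,
$$N_n^{-1}\Big(\sum_iw_i\varphi(X_i)\Big)^2\le N_n^{-1}\sum_i\varphi^2(X_i)\to\frac{\int\varphi^2d\pi}{\pi(B)}.$$
Dyadic step functions are dense in $L^2(B,\pi)$. Hence (3.3) implies that $N_n^{-1/2}\sum_iw_i\varphi(X_i)$ has a constant limit in probability for each such $\varphi$, and this limit is zero if $\ell=0$. Take $\varphi(z)=1_Q(z)P_\pi(1\text{ is free}\mid X_1=z)$. By Lemma 4.3(3),
$$\sum_{F_Q}w_i=\sum_iw_i\varphi(X_i)+o_p(N_n^{1/2}),$$
which proves the claim.

**Step 3** Condition on the cubes $Q(X_i)$ for $0\le i\le n+1$, on which transitions are regular, and on the states that are not free. The joint density has a factor $f_r$ for each regular transition and a factor $f-f_r$ for each other transition. It is therefore constant in each free $X_i$ within its cube. So the free states are conditionally independent and uniform on their cubes.

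Condition further on the unordered free states in each cube, and call the resulting $\sigma$-field $\mathcal H$. The design and the $\varepsilon_i^r$ are $\mathcal H$-measurable. Within each $F_Q$, the weights are assigned to the indices by a uniform random permutation, independently over $Q$. Thus $\sum_iw_i\varepsilon_i^r$ has conditional mean $\sum_Q\alpha_{nQ}G_{nQ}$ and conditional variance
$$V=\sum_Q\sigma_r^2(Q)\sum_{F_Q}w_i^2-\gamma_r+o_p(1),\qquad \gamma_r=\sum_Q\sigma_r^2(Q)\alpha_Q^2. \tag{4.12}$$
Here $\sum_Q\alpha_Q^2\le1$, so $\gamma_r$ stays bounded as $r\to0$.

If a cube contributes conditional variance $V_Q$, Lemma 5.4 bounds the error of its normal approximation by $c_r\max_i|w_i|/\sqrt{V_Q}$, where $c_r$ depends on $r$. If $V_Q$ is small, the centered characteristic function and its normal counterpart are both near one. Since $\max_i|w_i|\to0$,
$$E\exp\Big(\mathrm it\sum_iw_i\varepsilon_i^r\Big)=E\exp\Big(\mathrm it\sum_Q\alpha_{nQ}G_{nQ}-\frac{t^2V}2\Big)+o(1). \tag{4.13}$$

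**Step 4** The sums $\sum_{F_Q}\varepsilon_i^r$ are orthogonal martingales with bounded increments. In the positive recurrent case, the ergodic theorem and the martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1) show that the $G_{nQ}$ converge to independent $N(0,\sigma_r^2(Q))$ variables. In the null recurrent case the predictable variations are $O_p(a_n)$. Stopping as in Lemma 4.3 then gives $G_{nQ}=O_p(1)$, while every $\alpha_Q$ is zero. In both cases,
$$\sum_Q\alpha_{nQ}G_{nQ}\xrightarrow{D}N(0,\gamma_r).$$

By (3.3), (4.11) and (4.12), $V+\gamma_r-s^2$ tends to zero in probability as first $n\to\infty$ and then $r\to0$. Hence (4.13) tends to $e^{-t^2s^2/2}$ in the same iterated limit. Together with (4.11), this proves (ii). ∎

**Proof of Theorem 3.3** (i) Doob's inequality gives $ED_n\le2+2E\max_{i\le n}|X_i|\le c\sqrt n$.

Let $u$ be a nonzero $C^2$ function supported in $[0,1]$, with $|u'|\le1$. Fix $L\ge1$; the constants $c$ below do not depend on $L$. For $0\le j<\lfloor\sqrt n/L\rfloor$, put $u_j(x)=Lu(x/L-j)$, which is supported in $I_j=[jL,(j+1)L]$. With $P$ the transition operator, define
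$$S_j=\sum_{i=1}^nu_j'(X_i)\varepsilon_i,\qquad O_j=\sum_{i=1}^n(u_j-Pu_j)(X_i).$$
Note that $O_j$ is a function of the design. Telescoping gives
$$O_j-S_j=u_j(X_1)-u_j(X_{n+1})+\sum_{i=1}^n\{r_i-E(r_i\mid X_i)\},$$
where $r_i=u_j(X_{i+1})-u_j(X_i)-u_j'(X_i)\varepsilon_i$. By Taylor's formula,
$$|r_i|\le cL^{-1}\varepsilon_i^2\,1\{\mathrm{dist}(X_i,I_j)\le|\varepsilon_i|\}.$$

By the local limit theorem, the density of $X_i$ is at most $c/\sqrt i$. For large $n$ it is also at least $1/(c\sqrt n)$ on $[0,\sqrt n]$ when $n/2\le i\le n$. Hence $Er_i^2\le c/(L\sqrt i)$, and
$$E|O_j-S_j|\le2L+cL^{-1/2}n^{1/4},\qquad ES_j^2\ge L\sqrt n/c.$$
By the Markov property, the number of visits to $I_j$ has second moment at most $cL^2n$. Burkholder's inequality then gives $ES_j^4\le cL^2n$. By Hölder's inequality,
$$E|S_j|\ge\frac{(ES_j^2)^{3/2}}{(ES_j^4)^{1/2}}\ge\frac{L^{1/2}n^{1/4}}c.$$

Take $w_i=\sum_j\mathrm{sign}(O_j)u_j'(X_i)$. These are design weights with $\|w\|^2\le n$, and
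$$\sum_iw_i\varepsilon_i=\sum_j\mathrm{sign}(O_j)S_j\ge\sum_j\big(|S_j|-2|O_j-S_j|\big).$$
For a sufficiently large fixed $L$ and all large $n$, the expectation of the right side is at least a positive multiple of $n^{3/4}$. Jensen's inequality proves (i).

(ii) Take mutually independent i.i.d. sequences: $U_i$ uniform on $[0,1)$, $Y_i$ standard normal, and $B_i$ fair coins. Call $i$ *special* if $(B_{i-2},B_{i-1},B_i)=(0,0,1)$. Special indices are at least three apart. Put
$$X_i=\begin{cases}U_{i-2}+(3+\varepsilon_{i-1})U_{i-1}\pmod1,& i\text{ special},\\ U_i,&\text{otherwise.}\end{cases}$$
The sequence is stationary and 2-dependent. Given all the coins and all the $Y_i$, any two covariates are independent and uniform. This proves the independence statements.

Give a design point $a$ the weight $1$ if $4a$ is congruent modulo 1 to the difference of two other design points. Otherwise give it the weight $-1$ if $2a$ is such a difference, and the weight $0$ if neither is. Almost surely, such a congruence holds only if it is an identity between the linear forms in the $U_i$. The only such identities are $X_i-X_{i-2}\equiv(3+\varepsilon_{i-1})X_{i-1}$ with $i$ special. Hence $w_{i-1}=\varepsilon_{i-1}$ for special $i\in[3,n]$, and all other weights vanish. The special indices have density $1/8$, which proves (ii). ∎

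**Proof of Theorem 3.4** For bounded measurable $F$ supported in $[-1,1]$,
$$\frac1{nh}\sum_iF(u_i)\to g(x)\int F\quad\text{in probability.} \tag{4.14}$$
To see this, subtract the conditional expectations given $X_{i-1}$. The resulting martingale has variance $O(1/(nh))$. What remains is $n^{-1}\sum_i\int F(u)f(x+hu|X_{i-1})\,du$. By bounded convergence it differs from $n^{-1}\sum_if(x|X_{i-1})\int F$ by $o(1)$ in $L^1$, and the ergodic theorem applies.

By (4.14), $\sum_iv_i=o_p(nh)$, while $\sum_iv_i^2/(nh)$ has a positive limit. The left side of (2.4) equals $\sum_iv_i-\eta\sum_iv_i^2/(1+\eta v_i)$ and is decreasing in $\eta$. For each small $t>0$, with probability tending to one it is strictly decreasing, positive at $-t$ and negative at $t$. Therefore $\eta=o_p(1)$, and
$$k_i=(1+X_{ni})K(u_i),\qquad \max_i|X_{ni}|=o_p(1).$$

Put $m_n(z)=\int\Lambda_b(v-y)f(v|z)\,dv$ and $\varepsilon_i=\Lambda_b(Y_i-y)-m_n(X_i)$. These errors have the envelope $\Lambda_b(Y_i-y)+\sup f$. The second factor of $\Gamma_C(u,v)$ is bounded for $v$ near $y$, so (A3) gives $\theta=O(1/b)$ in Lemma 4.3. Part (2) of that lemma yields
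$$\sum_iX_{ni}K(u_i)\varepsilon_i=o_p\{(nh/b)^{1/2}\}. \tag{4.15}$$
This is the step (1.1).

The martingale differences $\{b/(nh)\}^{1/2}K(u_i)\varepsilon_i$ are bounded by $c(nhb)^{-1/2}$. By (4.14), the sum of their conditional variances tends in probability to $g(x)\Delta_{02}\nabla_{02}f(y|x)$. Also $\sum_ik_i/(nh)\to g(x)$ in probability. The martingale central limit theorem and (4.15) give the stated limit for
$$\xi_n=\sqrt{nhb}\ \frac{\sum_ik_i\varepsilon_i}{\sum_ik_i}.$$

Finally, uniformly for $|z-x|\le h$,
$$m_n(z)=f(y|x)+(z-x)\partial_xf(y|x)+\frac{(z-x)^2}2\partial_x^2f(y|x)+\frac{b^2}2\nabla_{21}\partial_y^2f(y|x)+o(h^2+b^2).$$
Average this at $z=X_i$ with the nonnegative weights $k_i/\sum_jk_j$. With probability tending to one, the linear term vanishes by (2.4). By (4.14), the average of $(X_i-x)^2$ is $h^2\{\Delta_{21}+o_p(1)\}$. This proves (3.4). ∎

## 5 Appendix

**Lemma 5.1** (Burkholder (1991); Pinelis (1994)) *Let $(M_k)$ be a martingale in a separable Hilbert space, with $M_0=0$ and increments $d_k$. For $p\ge2$,*
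$$E\max_{k\le l}\|M_k\|^p\le c_pE\Big(\sum_{k\le l}\|d_k\|^2\Big)^{p/2}.$$
*If $\|d_k\|\le a$ for all $k$, then $P(\max_{k\le l}\|M_k\|>t)\le2\exp\{-t^2/(2la^2)\}$.*

**Lemma 5.2** (Han and Niles-Weed (2024), Theorem 1.2) *Let $P_1,\dots,P_N$ satisfy $\chi^2(P_i\|P_j)\le\Delta$ for all $i,j$. Let $\mathbb P$ be the law of a uniformly permuted sample from $P_1\otimes\cdots\otimes P_N$, and let $\mathbb Q=(N^{-1}\sum_iP_i)^{\otimes N}$. Then $1+\chi^2(\mathbb P\|\mathbb Q)\le(1+\Delta)^{1+\Delta}$. In particular, $\mathbb P(A)^2\le(1+\Delta)^{1+\Delta}\mathbb Q(A)$ for every event $A$.*

**Lemma 5.3** (Meyn and Tweedie (1993), Theorem 17.3.2; Chen (1999)) *Let $(W_i)$ be a Harris recurrent chain with invariant measure $\pi$ and any initial law. Let $F,G\in L^1(\pi)$, with $G\ge0$ and $\int G\,d\pi>0$. Then*
$$\frac{\sum_{i\le n}F(W_i)}{\sum_{i\le n}G(W_i)}\to\frac{\int F\,d\pi}{\int G\,d\pi}\quad\text{almost surely.}$$
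*There are constants $a_n\to\infty$, independent of $G$, such that $a_n^{-1}\sum_{i\le n}G(W_i)$ and its reciprocal are both bounded in probability as $n\to\infty$.*

**Lemma 5.4** (Bolthausen (1984)) *Let $(a_{kl})$ be an $N\times N$ array with zero row and column sums, and let $V=\sum_{k,l}a_{kl}^2/(N-1)>0$. For a uniform random permutation $\varpi$,*
$$\sup_t\Big|P\Big(\sum_ka_{k\varpi(k)}\le t\sqrt V\Big)-\Phi(t)\Big|\le\frac{c\sum_{k,l}|a_{kl}|^3}{NV^{3/2}}\le\frac{c\max_{k,l}|a_{kl}|}{\sqrt V},$$
*where $\Phi$ is the standard normal distribution function and $c$ is absolute.*
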